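# Priority Order Is Nearly Optimal at Every Margin: Sequential Testing for Weighted Two-Class Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many ensemble classifiers return the sign of a weighted sum of votes, called the margin. For equal weights, binary votes and a uniformly random execution order, Kalman and Moscovich compute optimal early-stopping strategies by linear programming. We treat arbitrary known weights $w_i$, known costs $c_i\le 1$ and votes in $[-1,1]$, and we allow the order to be chosen adaptively. A strategy is scored at each margin by its expected cost and its probability of disagreeing with the full ensemble, both in the worst case over vote vectors with that margin.

We prove that this problem is approximately equivalent to testing the sign of the drift of one Brownian motion, with an explicit nonlinear cost of time. As a result, one order is nearly optimal: draw independent uniform variables $U_i$ and sort by $w_i/(\sqrt{c_i}\,U_i)$. A strategy using this order can match any adaptive strategy at all margins simultaneously. It loses at most $\varepsilon$ in disagreement, and a factor $1+\varepsilon$ plus an additive $\mathrm{poly}(1/\varepsilon)$ in cost, uniformly over all ensembles. A version for binary votes holds when weights and costs have bounded ratios and margins are slightly coarsened.

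## 1 Introduction

A weighted ensemble classifier obtains a vote $x_i\in[-1,1]$ from each of $N$ base models and computes the *margin*
$$M(x):=\sum_{i=1}^N w_ix_i .$$
It returns $+1$ if the margin is positive and $-1$ otherwise. Majority voting is the case $w_i=1$, $x_i=\pm1$. A forest that averages class probabilities has equal weights and fractional votes. A sum of boosted trees also has this form, with $w_i$ the largest absolute leaf value of tree $i$.

Kalman and Moscovich (2026) asked how much time early stopping can save at a given rate of disagreement with the full ensemble. They solved the problem for majority votes executed in uniformly random order, and named weighted ensembles as an open direction. Probability averaging and deliberately chosen orders are also outside their method.

With weights, choosing the order becomes part of the problem. Suppose the weights are $1,\frac14,\frac19,\dots$ A uniformly random order wastes time before it reaches the heaviest model. Executing the heaviest models first reveals nothing about the others, so a worst-case guarantee forces us to wait until the lead exceeds all the remaining weight. A cleverer strategy might sample some light models and let their votes decide where to look next. This leads to our question:

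> *In what order should the base models of a weighted ensemble be executed, and how much can then be saved at a given disagreement rate?*

### 1.1 Our Contribution

We answer this question up to a factor $1+\varepsilon$ and an additive term that does not depend on the ensemble. Votes range over $[-1,1]$, the largest cost is at most 1, and performance at a margin means the worst case over vote vectors with that margin.

1. **The problem is one-dimensional.** It is approximately equivalent to a sequential test for the drift of a Brownian motion. Weights and costs enter only through an explicit function $K(t)$, the price of observing until time $t$ (Theorems 2 and 3).
2. **Adaptive ordering gains almost nothing.** A random order fixed before any vote is seen is nearly optimal at all margins at once (Theorem 4). This covers all three optimality criteria of Kalman and Moscovich (Corollary 5).
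3. **Equal weights are the hardest case.** For unit costs, whatever can be achieved for $N$ equally weighted binary votes can nearly be achieved for any $N$ weighted fractional votes, at slightly coarsened normalized margins (Corollary 7).
4. **The speed-up has a formula.** If disagreement must be at most $\alpha$ on every input, the least cost at margin $\Delta$ is $(1+o(1))K(2\log(1/\alpha)/\Delta^2)$ as $\alpha\to0$, up to an additive $\mathrm{poly}(1/\alpha)$ (Corollary 8).

Section 2 states the theory, Section 3 constructs the strategy, and Section 4 evaluates speed-ups. Section 5 discusses limitations. Proofs are in Appendix A.

### 1.2 Related Work

Sequential tests for an unweighted finite population were studied by Lai (1979), and Kalman and Moscovich (2026) optimize them exactly. Wang, Gupta and You (2021) fit an order and stopping thresholds to sample data. The closest sequential work with weights is on financial audits. Shekhar et al. (2023) give valid confidence sequences under adaptive sampling without replacement and ask which sampling rule is best. They optimize a one-step surrogate for that multistage problem.

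The order we use is known as sequential Poisson sampling (Ohlsson, 1998) or priority sampling (Duffield, Lund and Thorup, 2007). Its inclusion probabilities are the cost-adjusted form of Neyman's (1934) allocation, and our statistic is a randomized Horvitz–Thompson (1952) estimator. Szegedy (2006) showed that priority sampling has essentially optimal variance. Aronow and Lopatto (2026) solve the minimax problem for unbiased estimation of a total of bounded outcomes. These results concern unbiased estimation with a fixed budget. Ours compares against all adaptive orders, stopping rules and decisions.

For error-free evaluation of a threshold function with independent inputs, Deshpande, Hellerstein and Kletenik (2014) give a 3-approximation. Ghuge, Gupta and Nagarajan (2022) give a non-adaptive constant-factor approximation. We assume no independence and allow disagreement.

Our method is a comparison of experiments in the spirit of Le Cam (1986). For several Brownian sources and a linear target, Liang, Mu and Syrgkanis (2022) showed that a history-independent allocation can be optimal for many decision problems at once. Adusumilli (2022) proved a related minimax result for two treatments. Our step that merges Gaussian sources uses the same idea. The main new work is to pass between such sources and bounded votes that can each be read only once, uniformly in $N$, the weights and the costs. For this we also use the Bernoulli factory of Nacu and Peres (2005).

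## 2 Theory

We first define strategies and their scores, then introduce the priority order and the Brownian problem, and finally compare them. Table 1 collects the notation. Throughout, $\varepsilon\in(0,\frac12]$, and $\mathrm{poly}(y)$ denotes $y^a$ for an absolute constant $a$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $w_i>0$, $c_i\in(0,1]$ | Known weight and cost of base model $i$ |
| $\Delta$ | A value of the margin, or the Brownian drift |
| $\mathrm{cost}_A(\Delta)$, $\mathrm{dis}_A(\Delta)$ | Cost and disagreement profiles of strategy $A$ |
| $k(q)$, $V(q)$ | Cost and variance of inclusion probabilities $q$ |
| $K(t)$ | Least cost of reaching variance $1/t$ |
| $[\,\cdot\,]$ | Indicator of a condition |

### 2.1 Strategies and Their Profiles

A *strategy* executes base models one at a time and eventually returns a label. Which model comes next, when to stop and what to return may all depend on the votes seen and on private randomness. The cost of a run is the sum of $c_i$ over the executed models.

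The *label of $\Delta$* is $+1$ if $\Delta>0$ and $-1$ otherwise. For $|\Delta|\le\sum_i w_i$, the *profiles* of a strategy $A$ are
$$\mathrm{cost}_A(\Delta):=\sup_{x}\ \mathbb E(\text{cost of }A\text{ on }x),\qquad
\mathrm{dis}_A(\Delta):=\sup_{x}\ \Pr(A\text{ on }x\text{ does not return the label of }\Delta),$$
where $x$ ranges over $[-1,1]^N$ subject to $M(x)=\Delta$. In the setting of Kalman and Moscovich, all binary inputs with the same margin behave alike. The corresponding profiles are their expected runtime and disagreement rate given the number of positive votes.

### 2.2 The Priority Order and the Cost Curve

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. A *priority strategy* executes the models in decreasing order of $w_i/(\sqrt{c_i}\,U_i)$. The votes affect only when it stops and what it returns. With equal weights and costs, this is the uniformly random order.

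For $q\in(0,1]^N$, put
$$k(q):=\sum_i c_iq_i,\qquad V(q):=\sum_i w_i^2\Big(\frac1{q_i}-1\Big).$$
If each model is sampled independently with probability $q_i$, these are the expected cost and the worst-case variance of the Horvitz–Thompson estimate of the margin. Define the *cost curve*
$$K(t):=\min\{k(q): V(q)\le 1/t\},\qquad K(0):=0,\qquad K(\infty):=\sum_i c_i .$$
The models with priority at least $\tau$ form such a sample, with
$$q_i(\tau):=\min\{1,\ w_i/(\tau\sqrt{c_i})\}.$$

**Lemma 1 (Cost curve).**

1. The vector $q(\tau)$ minimizes $V(q)+\tau^2k(q)$. Hence $K(1/V(q(\tau)))=k(q(\tau))$, and $K$ is continuous and strictly increasing.
2. $K(at)\le aK(t)$ for $a\ge1$, and $K(t+t')\le K(t)+K(t')$.
3. $K(t)\le t\,(\sum_i w_i\sqrt{c_i})^2$.
4. If all $c_i=1$ and $\sum_i w_i=N$, then $K(t)\le N^2t/(1+Nt)$, with equality for equal weights.

### 2.3 Reduction to One Brownian Motion

A *Brownian strategy* $B$ observes $X(t)=\Delta t+W(t)$, where $W$ is a standard Brownian motion. It stops at a randomized stopping time $T\in[0,\infty]$ and returns a label. If $T=\infty$, it has seen the whole path and knows $\Delta$. We set $\mathrm{cost}_B(\Delta):=\mathbb E_\Delta K(T)$, and $\mathrm{dis}_B(\Delta)$ is the probability that it does not return the label of $\Delta$.

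For strategies of either kind, $A'$ *matches $A$ within $(\varepsilon,C)$* if, for every $|\Delta|\le\sum_iw_i$,
$$\mathrm{dis}_{A'}(\Delta)\le \mathrm{dis}_A(\Delta)+\varepsilon,\qquad \mathrm{cost}_{A'}(\Delta)\le(1+\varepsilon)\,\mathrm{cost}_A(\Delta)+C. \tag{1}$$

**Theorem 2 (Necessity).** Every strategy for votes in $[-1,1]$ is matched within $(\varepsilon,\mathrm{poly}(1/\varepsilon))$ by a Brownian strategy.

**Theorem 3 (Sufficiency).** Every Brownian strategy is matched within $(\varepsilon,\mathrm{poly}(1/\varepsilon))$ by a priority strategy.

Applying both with $\varepsilon/3$ gives the main result.

**Theorem 4.** For every $N$, all weights $w_i>0$ and all costs $c_i\in(0,1]$, every adaptive strategy for votes in $[-1,1]$ is matched within $(\varepsilon,\mathrm{poly}(1/\varepsilon))$ by a priority strategy.

### 2.4 The Three Optimization Problems

Fix an allowable disagreement rate $\alpha$ and a distribution $D$ of attainable margins. The criteria of Kalman and Moscovich become the following.

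| Problem | Minimize | Subject to |
|---|---|---|
| Minimax | $\sup_\Delta\mathrm{cost}(\Delta)$ | $\sup_\Delta\mathrm{dis}(\Delta)\le\alpha$ |
| Minimean | $\int\mathrm{cost}\,dD$ | $\int\mathrm{dis}\,dD\le\alpha$ |
| Minimixed | $\int\mathrm{cost}\,dD$ | $\sup_\Delta\mathrm{dis}(\Delta)\le\alpha$ |

Under a worst-case constraint, the disagreement rate need not be relaxed.

**Corollary 5.** Let $v(\alpha)$ and $v'(\alpha)$ be the optimal values of one of these problems over any two of the following classes: all strategies, priority strategies, and Brownian strategies. For minimax and minimixed with $0<\alpha\le\frac13$,
$$v'(\alpha)\le(1+\varepsilon)v(\alpha)+\mathrm{poly}(1/(\varepsilon\alpha)).$$
For minimean, $v'(\alpha+\varepsilon)\le(1+\varepsilon)v(\alpha)+\mathrm{poly}(1/\varepsilon)$.

### 2.5 Binary Votes

Our priority strategies apply to binary votes as they stand. However, a competitor that only has to handle binary votes can exploit arithmetic accidents. With weights $(N,1,\dots,1)$, the first binary vote decides the result, although the margin can be as small as 1. So some restriction is needed to compare against such competitors.

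For a strategy on $\{\pm1\}^N$, define its *$\varepsilon$-coarse profiles* at $\Delta$ by maximizing over binary $x$ such that $M(x)$ has the label of $\Delta$ and $|M(x)-\Delta|\le\varepsilon\sqrt N$. An empty maximum is 0.

**Theorem 6.** Suppose $w_i\in[1,\Lambda]$ and $c_i\in[1/\Lambda,1]$ for all $i$. For every strategy $A$ on binary votes, there are a Brownian strategy and a priority strategy that satisfy (1), with the $\varepsilon$-coarse profiles of $A$ on the right and $C=\mathrm{poly}(\Lambda/\varepsilon)$.

**Corollary 7.** Let $A$ be any strategy for $N$ binary votes with unit weights and costs. For every ensemble with unit costs and $\sum_iw_i=N$, some priority strategy for votes in $[-1,1]$ satisfies (1), with the $\varepsilon$-coarse profiles of $A$ on the right and $C=\mathrm{poly}(1/\varepsilon)$.

In particular, this applies to every strategy produced by the linear programs of Kalman and Moscovich.

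## 3 Computation

### 3.1 From a Brownian Strategy to a Priority Strategy

This is the construction behind Theorem 3. Let $\lambda=1+\varepsilon$ and $k_j=\varepsilon^{-30}\lambda^j$, and let $J$ be the least index with $k_J\ge\sum_ic_i$. If $J=0$, execute everything. Otherwise, for $j<J$ choose $\tau_j$ with $k(q(\tau_j))=k_j$, and write $q_{ij}=q_i(\tau_j)$ and $V_j=V(q(\tau_j))$. Put $q_{iJ}=1$ and $V_J=0$. *Level $j$* is the set $\{i:U_i\le q_{ij}\}$, which is a prefix of the priority order.

We inflate fractional votes so that the variance of the estimate does not depend on them. After executing model $i$, set $\tilde x_{iJ}=x_i$. For $j=J-1,\dots,0$, draw
$$\tilde x_{ij}\in\Big\{\pm\sqrt{1-q_{ij}(1-x_i^2)}\Big\}\quad\text{with conditional mean }\tilde x_{i,j+1}.$$
This is possible because the radius does not shrink as $j$ decreases. Binary votes are unchanged.

Draw independent $\Gamma_l\sim\mathcal N(0,\tau_l^2k_l^{0.9})$ for $l<J$, and define
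$$Z_{ij}=\frac{[U_i\le q_{ij}]}{q_{ij}}\,\tilde x_{ij},\qquad Y_j=\sum_iw_iZ_{ij}+\sum_{l=j}^{J-1}\Gamma_l,\qquad v_j=V_j+\sum_{l=j}^{J-1}\tau_l^2k_l^{0.9},\qquad t_j=\frac1{v_j}.$$
Thus $Y_J=M(x)$ and $t_J=\infty$. Finally, for $j<J$ let
$$\sigma_j^2=\sum_iw_i^2\,\frac{[U_i\le q_{i,j+1}]}{q_{i,j+1}}\Big(\frac1{q_{ij}}-\frac1{q_{i,j+1}}\Big).$$

**Algorithm 1.** The input is a Brownian strategy $B$. To *abort* is to stop and return $-1$.

1. Draw the $U_i$. Abort if, for some $j<J$, level $j$ costs more than $\lambda k_j$ or $|\sigma_j^2-(V_j-V_{j+1})|>\tau_j^2k_j^{0.6}$.
2. For $j=0,1,\dots,J$:
   - Execute the new models of level $j$ and compute $Y_j$.
   - If $j\ge1$ and $|Y_{j-1}-Y_j|>k_{j-1}^{0.05}\sqrt{v_{j-1}-v_j}$, abort.
   - Extend a path $X$, started at $X(0)=0$, by a Brownian bridge to $X(t_j)=t_jY_j$. For $j=J$, continue it instead as a Brownian motion with drift $Y_J$.
   - If $B$ stops on this path by time $t_j$, return its label.

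### 3.2 The Remaining Linear Program

The Brownian problem has the same linear structure as the unweighted one. Take any grid $0<s_0<\dots<s_L=\infty$ with $K(s_0)\le1$ and $K(s_{j+1})\le\lambda K(s_j)$. Postponing each stop to the next grid time costs at most a factor $\lambda$ and an additive 1.

Given $X(s_j)/s_j=y$, let $\pi_j^\pm(y)$ be the probability of stopping at $s_j$ with label $\pm1$, and let $\bar\pi_j(y)$ be the probability of going beyond $s_j$. These do not depend on $\Delta$. They sum to 1 for $j=0$, and for $0<j<L$,
$$\pi_j^+(y)+\pi_j^-(y)+\bar\pi_j(y)=\mathbb E\,\bar\pi_{j-1}\big(y+\sqrt{1/s_{j-1}-1/s_j}\;Z\big),\qquad Z\sim\mathcal N(0,1).$$
Both profiles are linear in these functions. This is the program of Kalman and Moscovich with a Gaussian kernel and with $K(s_j)$ in place of the step number. We do not analyze its discretization in $y$.

## 4 Speed-Ups

For $0<\Delta\le\sum_iw_i$, let $\mathrm{OPT}(\alpha,\Delta)$ be the infimum of $\mathrm{cost}_A(\Delta)$ over strategies whose disagreement is at most $\alpha$ on every $x\in[-1,1]^N$.

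**Corollary 8.** For each $\gamma>0$ there is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$, all ensembles and all such $\Delta$,
$$\big|\mathrm{OPT}(\alpha,\Delta)-K(t^*)\big|\le\gamma K(t^*)+\mathrm{poly}(1/\alpha),\qquad t^*=\frac{2\log(1/\alpha)}{\Delta^2}.$$

When $K(t^*)$ dominates the additive term, the best speed-up is therefore close to $K(\infty)/K(t^*)$. For unit weights and costs this ratio is $1+\Delta^2/(2N\log(1/\alpha))$.

Return to $w_i=i^{-2}$ with unit costs. For $\tau=h^{-2}$ and $1\ll h\ll N$, we have $k\sim2h$ and $V\sim2/(3h^3)$, so $K(t)\sim(16t/3)^{1/3}$. Fix a small $\alpha$, and let $\Delta\to0$ with $N\Delta\to\infty$. The optimal cost then has order $\Delta^{-2/3}$.

The two obvious orders do polynomially worse. On $x=(\Delta,0,\dots,0)$, a valid strategy must continue, with probability at least $1-2\alpha$, until it has distinguished $x$ from any given negative input. Heaviest-first must wait until the remaining weight is below $\Delta$, which costs $\Omega(\Delta^{-1})$. The uniform order must reach model 1, which costs $\Omega(N)$.

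## 5 Discussion

When strategies are scored by margin, the choice of order separates from the choice of stopping rule. The weights and costs determine the order. The margin distribution and the disagreement constraint matter only for a one-dimensional stopping problem.

The results have several limitations. We have not optimized the exponent in $\mathrm{poly}(1/\varepsilon)$, and our proof of Theorem 2 gives one in the hundreds. The theorems therefore identify the right order and the leading constant, but give no useful numerical bound for a hundred trees. We report no experiments. The additive term for an exact guarantee grows as $\alpha\to0$, so error-free evaluation is not covered.

Also, a profile takes the worst vote vector at each margin. A method that learns which vote patterns actually occur may do better on them. Extending the equivalence to such information, to off-center decision thresholds and to more than two classes is left open.

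## Appendix A: Proofs

Constants in $O(\cdot)$ are absolute. We may assume that $\varepsilon$ and $\delta$ are smaller than an absolute constant. It suffices to prove (1) with $O(\varepsilon)$ in place of $\varepsilon$, and then rescale.

### Proof of Lemma 1

Minimizing each term gives the first claim of part 1. As $\tau$ increases from $\min_i w_i/\sqrt{c_i}$, the cost $k(q(\tau))$ falls from $\sum_i c_i$ to 0 and $V(q(\tau))$ rises from 0 to $\infty$. Both do so continuously and strictly, which gives the rest.

For part 2, replace $q_i$ by $\min(1,aq_i)$. This divides $V$ by at least $a$. So $K(t)/t$ is nonincreasing, which implies subadditivity.

For part 3, use $q_i=\min(1,tSw_i/\sqrt{c_i})$ with $S=\sum_i w_i\sqrt{c_i}$.

For part 4, use $q_i=w_i/(w_i+\tau)$ with $\tau=1/(Nt)$. Then $V=1/t$, and $k\le N/(1+\tau)$ by concavity. For equal weights this choice is optimal by part 1. ∎

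### Proof of Theorem 3 (Sufficiency)

A total variation bound would not control the expected cost, so we bound a ratio of densities. Write $\varphi_v$ for the $\mathcal N(0,v)$ density.

**Lemma 9.** Let $k$ exceed an absolute constant. Let $S$ be a sum of independent centered variables. One of them is Gaussian with variance at least $\tau^2k^{0.9}$, and the others are bounded by $2\tau$. Suppose $\tau^2k^{0.9}\le v\le2\tau^2k$ and $|\operatorname{Var}S-v|\le\tau^2k^{0.6}$. Then the density $p$ of $S$ satisfies
$$p(y)\le(1+O(k^{-0.2}))\,\varphi_v(y)\quad\text{for }|y|\le k^{0.05}\sqrt v,$$
and $\Pr(|S|>k^{0.05}\sqrt v)=O(e^{-k^{0.1}/2})$.

*Proof.* Scale so that $\tau=1$, and let $\psi(\zeta)=\mathbb Ee^{\zeta S}$. For complex $|\zeta|\le2k^{-0.4}$, expanding each factor gives
$$\log\psi(\zeta)=v\zeta^2/2+O(k^{0.6}|\zeta|^2+k|\zeta|^3)=v\zeta^2/2+O(k^{-0.2}).$$
Chernoff's bound at $\zeta=\pm k^{0.05}/\sqrt v$ gives the tail estimate.

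For the density, take $a=y/v$, so that $|a|\le k^{-0.4}$. Fourier inversion gives
$$p(y)\le\frac{e^{-ay}}{2\pi}\int|\psi(a+iu)|\,du.$$
The range $|u|\le k^{-0.4}$ contributes at most $(1+O(k^{-0.2}))\varphi_v(y)$. Elsewhere, $|\psi(a+iu)|\le\psi(a)e^{-k^{0.9}u^2/2}$, which contributes $O(\sqrt k\,e^{-k^{0.1}/2})\varphi_v(y)$. ∎

**The levels.** If $q_{ij}<1$, then $w_i/q_{ij}=\tau_j\sqrt{c_i}\le\tau_j$. It follows that $V_j\le\tau_j^2k_j$. The function $\tau k(q(\tau))=\sum_i\min(\tau c_i,w_i\sqrt{c_i})$ is nondecreasing, so $\tau_{j+1}\le\tau_j/\lambda$. Summing a geometric series gives
$$v_j-V_j\le(2/\varepsilon)\tau_j^2k_j^{0.9}\le\varepsilon\tau_j^2k_j.$$
By Lemma 1, any $q$ with $V(q)\le v_j$ has $\tau_j^2k(q)\ge\tau_j^2k_j+V_j-v_j$. Therefore
$$K(t_j)\ge(1-\varepsilon)k_j\qquad(j<J). \tag{2}$$

**Comparison with the Gaussian law.** Fix $x$ with margin $\Delta$, and define all the $Y_j$ regardless of stopping. We have $\mathbb EZ_{ij}=x_i$ and $\mathbb EZ_{ij}^2=1/q_{ij}-1+x_i^2$. Also, $Z_{ij}=x_i$ if $q_{ij}=1$. So for $j<J$, Lemma 9 applies to $Y_j-\Delta$ with $(\tau,k,v)=(\tau_j,k_j,v_j)$.

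Let $\mathcal G_j$ be generated by all $\tilde x_{il}$, $[U_i\le q_{il}]$ and $\Gamma_l$ with $l\ge j$. Given $\mathcal G_{j+1}$, the variables $w_i(Z_{ij}-Z_{i,j+1})$ are independent, centered and bounded by $2\tau_j$. Their variances sum to $\sigma_j^2$.

The variable $\sigma_j^2$ is $\mathcal G_{j+1}$-measurable. It is a sum of independent terms in $[0,\tau_j^2]$ and has mean $V_j-V_{j+1}$, so its variance is at most $\tau_j^4k_j$. The cost of level $j$ has mean $k_j$ and variance at most $k_j$. By Chebyshev's inequality, step 1 of the algorithm aborts with probability at most $\sum_j(k_j^{-0.2}+\varepsilon^{-2}k_j^{-1})=O(\varepsilon)$.

When $\sigma_j^2$ passes its check, Lemma 9 applies to $Y_j-Y_{j+1}$ conditionally on $\mathcal G_{j+1}$, with $v=v_j-v_{j+1}$. So the probability that any check at any level fails is $O(\varepsilon)$.

For a true Brownian motion with drift $\Delta$, put $Y_l^\circ=X(t_l)/t_l$. The variables $Y_l^\circ-Y^\circ_{l+1}$ for $l<j$, together with $Y_j^\circ-\Delta$, are independent centered Gaussians. Their variances are $v_l-v_{l+1}$ and $v_j$.

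Let $F_j$ be the event that all checks through level $j$ pass and $|Y_j-\Delta|\le k_j^{0.05}\sqrt{v_j}$. Condition successively on $\mathcal G_1,\dots,\mathcal G_j$ and apply the density bound each time. For every $h\ge0$, this gives
$$\mathbb E\big(h(Y_0,\dots,Y_j)[F_j]\big)\le(1+O(\varepsilon))\,\mathbb E\,h(Y_0^\circ,\dots,Y_j^\circ). \tag{3}$$

**The profiles.** The algorithm fills in the path with its correct conditional law. Hence (3) with $j=J$ bounds its disagreement by $\mathrm{dis}_B(\Delta)+O(\varepsilon)$. For $j<J$, it gives
$$\Pr(\text{level }j+1\text{ is executed})\le(1+O(\varepsilon))\Pr\nolimits_\Delta(T>t_j)+O(e^{-k_j^{0.1}/2}).$$
The expected cost is at most
$$\lambda k_0+\lambda\sum_{j<J}(k_{j+1}-k_j)\Pr(\text{level }j+1\text{ is executed}).$$
By (2), $\sum_{j<J}(k_{j+1}-k_j)[T>t_j]\le\lambda K(T)/(1-\varepsilon)$. So the expected cost is at most $(1+O(\varepsilon))\,\mathrm{cost}_B(\Delta)+O(k_0)$. ∎

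### Proof of Theorem 2 (Necessity)

We use three lemmas. The first makes a vote from a Brownian motion with almost no wasted time. The second simulates an adaptive strategy outside an event of small probability. The third controls the cost on that event.

We need one published result, a consequence of Theorem 1 of Nacu and Peres (2005) as restated in their Section 3. There is a procedure that uses independent $\mathrm{Bernoulli}(P)$ inputs and halts almost surely for every $P$. For $P\le5/12$, it outputs a $\mathrm{Bernoulli}(2P)$ variable, and its expected number of inputs is bounded by an absolute constant.

**Lemma 10 (One vote).** For small $\delta$ there are $s=\Theta(\delta)$ and a procedure that observes a Brownian motion with unknown drift $\mu$ for an almost surely finite time $T$ and returns $y\in\{\pm1\}$. If $|\mu|\le s$, then $\mathbb Ey=\mu$ and $\mathbb E(T\mid y)\le1+\delta$.

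*Proof.* The side through which the motion exits $[-h,h]$ is a sign with mean $\tanh(h\mu)$. The exit time is independent of the side and has mean at most $h^2$.

Let $H$ be a large constant times $1/\delta$, and put $s=1/(4H)$ and $p=\tanh(H\mu)$. Then $|p|\le\frac14$, and exits from $[-H,H]$ are coins with $P=(1+p)/2\in[\frac38,\frac58]$. Thinning, doubling and complementing implement
$$P\to\tfrac23P\to\tfrac43P\to1-\tfrac43P\to\tfrac34-P\to\tfrac32-2P\to2P-\tfrac12 .$$
So we can produce a sign with mean $2p$ in expected time $O(H^2)$.

Put $h=1+1/H$ and $f(p)=\mu-\tanh(h\mu)/h$, where $\mu=\operatorname{artanh}(p)/H$. On the complex disc $|p|\le\frac34$, the function $f$ is analytic and $O(H^{-3})$. Hence $f(p)=\sum_{l\ge1}f_lp^l$ with $|f_l|=O(H^{-3}(4/3)^l)$. Choose among three actions:

- With probability $1/h$, return the exit side of $[-h,h]$.
- With probability $|f_l|2^{-l}$ for each $l$, return $\operatorname{sign}(f_l)$ times a product of $l$ independent signs with mean $2p$.
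- Otherwise, return a fair sign.

This is a valid distribution, since $\sum_l|f_l|2^{-l}=O(H^{-3})\le1-1/h$. The output has mean $\tanh(h\mu)/h+f(p)=\mu$.

The second action contributes $O(H^2)\sum_l l|f_l|2^{-l}=O(1/H)$ to $\mathbb ET$. Each output has probability at least $\frac14$, so $\mathbb E(T\mid y)\le h^2+O(1/H)\le1+\delta$. ∎

**Lemma 11 (Simulation).** For small $\delta$ there is $C=\mathrm{poly}(1/\delta)$ with the following property. Suppose $\sum_ic_i>C$, and let $A$ be a strategy. Then there are a Brownian strategy $B_0$, a number $\Delta_0\in(0,\sum_iw_i]$ with $K(\Delta_0^{-2})\le C$, and a set $I_0$ of models with total cost at most $C$, such that the following holds.

For each $|\Delta|\le\Delta_0$, the run of $B_0$ under drift $\Delta$ can be coupled with a run of $A$ on a random $x$ with $M(x)=\Delta$, where $x$ is independent of $A$'s randomness. There are a $\sigma$-field $\mathcal F$, determining $x$ and $A$'s randomness, and an event $G\in\mathcal F$ with $\Pr(G)\ge1-\delta$, on which:

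1. the two runs return the same label;
2. $\mathbb E(K(T)\mid\mathcal F)\le(1+O(\delta))\cdot(\text{cost of the run of }A)+C$;
3. $\sum_iw_i^2(1-x_i^2)\le\sum_{i\in I_0}w_i^2+O(\delta)\sum_iw_i^2$.

*Proof.* In this proof, $\lambda=1+\delta$ and $n_*=\delta^{-40}$.

**Step 1: strata.** Cost class $l\ge0$ contains the models with $\lambda^{-l-1}<c_i\le\lambda^{-l}$. Sort each class by decreasing weight and cut it into consecutive groups of sizes $\lceil n_*\lambda^{l/2+r}\rceil$, for $r=0,1,\dots$ The last group may be incomplete.

Let $I_0$ be the union of the first groups. Its total cost is $O(n_*/\delta)$. Call the complete groups *strata*. There is at least one, because $\sum_i c_i>C$. For a stratum $g$ in class $l$, let $n_g$ be its size, $a_g$ its least weight divided by $\lambda$, and $b_g=\lambda^{-l-1}$. Then
$$\sum_gn_g^{-1/4}=O(\delta^{-2}n_*^{-1/4})=O(\delta^8). \tag{4}$$

Let $\tilde k,\tilde V,\tilde K$ refer to the ensemble that has, for each $g$, $n_g$ models of weight $a_g$ and cost $b_g$. The group following stratum $g$ has at most $\lambda^2n_g$ members, with weights at most $\lambda a_g$ and costs at most $\lambda b_g$.

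Given inclusion probabilities for the strata, assign each one to the following group, and assign 1 to $I_0$. The result has $V\le\lambda^4\tilde V$ and $k\le\lambda^3\tilde k+O(n_*/\delta)$. With Lemma 1, this gives
$$K(t)\le\lambda^7\tilde K(t)+O(n_*/\delta). \tag{5}$$

**Step 2: the random input.** Take independent $\xi\sim\mathcal N(0,n_*^{-1/2})$ and $\zeta_g\sim\mathcal N(0,n_g^{-1/2})$, and put
$$z_g=n_g(\sqrt{b_g}\,\xi+\zeta_g),\qquad \Theta=\sum_ga_gz_g,\qquad \Delta_0=n_*^{-1/4}\sum_gn_ga_g\sqrt{b_g}.$$
Lemma 1 gives $\tilde K(\Delta_0^{-2})\le n_*^{1/2}$, so $K(\Delta_0^{-2})\le C$ by (5).

Draw $z$ conditionally on $\Theta=\Delta$. Since $\Delta^2\le\Delta_0^2\le\operatorname{Var}\Theta$, this conditioning does not increase the second moment of $\xi$ or of any $\zeta_g$. Call $z$ *moderate* if $|z_g|\le sn_g/2$ for all $g$, with $s$ from Lemma 10. By Chebyshev's inequality and (4), this fails with probability $O(\delta^6)$.

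For moderate $z$, treat the strata independently, and drop the index $g$. Let $z'$ be an integer with the parity of $n$ and $|z'-z|\le1$. Let $y$ be uniform among the vectors in $\{\pm1\}^n$ with sum $z'$. With independent standard Gaussians $\gamma_i$ whose average is $\bar\gamma$, put
$$u_i=n^{-1/4}(\gamma_i-\bar\gamma)+(z-z')/n.$$
Call $(y_i,u_i)_{i\le n}$ the *true tape* of the stratum.

Give the models of the stratum the weighted votes $w_ix_i=a_g(y_i+u_i)$, and give all models outside the strata the vote 0. Then $M(x)=\Delta$. If all $|u_i|\le\delta$, then $x\in[-1,1]^N$. Claim 3 also holds in that case, because
$$\sum_i w_i^2x_i^2\ge(1-\delta)^2\sum_g n_ga_g^2\qquad\text{and}\qquad\sum_{i\notin I_0}w_i^2\le\lambda^4\sum_g n_ga_g^2.$$
If $z$ is not moderate or some $|u_i|>\delta$, use the constant vector with margin $\Delta$ instead.

Given $z$, the tapes are independent and each is exchangeable. We may therefore deal the entries of a tape in the order in which $A$ requests models of that stratum, and give the remaining entries to the unrequested models. This changes neither the law of $x$ nor its independence from $A$'s randomness. Here and below, answers outside $[-1,1]$ are clipped. Clipping will not occur on $G$.

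**Step 3: simulating the tapes.** Suppose for now that we can observe *sources* $X_g(t)=z_gt+W_g(t)$, where the $W_g$ are independent Brownian motions. In a given stratum, let $n'=\lfloor(1-\delta)n\rfloor$. For $i\le n'$, put
$$\mu_i=\frac{z-y_1-\dots-y_{i-1}}{n-i+1}.$$
Take fresh increments of the source, subtract the known drift $y_1+\dots+y_{i-1}$, and rescale. This gives a Brownian motion with drift $\mu_i$. One unit of its time uses $(n-i+1)^{-2}$ units of source time. Generate $y_i$ from it by Lemma 10, and set $u_i=n^{-1/4}(\gamma_i-\bar\gamma)$.

If entry $n'+1$ is requested, observe the source forever, which reveals $z$. Then draw the rest of the tape from its true conditional law, or arbitrarily if that law is undefined.

Fix a moderate $z$. The total variation distance between the true and simulated tapes is that between their first $n'$ entries. We bound it for $y$ and $u$ separately, since they are independent on both tapes.

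On the true tape, the conditional mean $\mu_i'$ of $y_i$ is given by the formula for $\mu_i$ with $z'$ in place of $z$. Through index $n'+1$, it is a martingale with variance at most $1/(\delta n)$. Also, $|\mu_i-\mu_i'|\le1/(n-i+1)$. By Kolmogorov's inequality, $|\mu_i|\le s$ for all $i\le n'$, except with probability $O(\delta^{-3}/n)$.

Stop both sequences when this bound first fails. The relative entropy of the true stopped sequence with respect to the simulated one is at most
$$\sum_{i\le n'}\frac{2}{(n-i+1)^{2}}\le\frac2{\delta n}.$$

The two laws of $(u_i)_{i\le n'}$ are Gaussian with covariance $n^{-1/2}(I-\mathbf 1\mathbf 1^{\mathsf T}/n)$. Their means differ by $(z-z')\mathbf 1/n$, so their relative entropy is at most $1/(2\delta\sqrt n)$. On the true tape, some $|u_i|$ exceeds $\delta$ with probability at most $2ne^{-\delta^2\sqrt n/8}$.

By Pinsker's inequality, these errors total $O(\delta^{-3}n^{-1/4})$. Generate the simulated tapes in full. Couple the true tapes to them maximally, using only $z$, the simulated tapes and fresh randomness.

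Let $\mathcal F$ be generated by $z$, both sets of tapes and $A$'s randomness. Let $G$ be the event that $z$ is moderate, the tapes agree, all $|u_i|\le\delta$, and all $|\mu_i|\le s$ for $i\le n'$. By (4), $\Pr(G)\ge1-\delta$. On $G$, running $A$ on the simulated tapes reproduces its run on $x$.

**Step 4: source time.** Let $T_g\in[0,\infty]$ be the total time for which source $g$ is observed during this run. Put
$$q_g=\frac{n_gT_g}{1+n_gT_g},\qquad \kappa=\sum_gn_gb_gq_g.$$
Suppose $A$ makes $m$ requests to stratum $g$. This number is $\mathcal F$-measurable. Given $z$ and $y_1,\dots,y_i$, the time spent generating $y_i$ is independent of the rest of $\mathcal F$. So on $G$, if $m\le n'$,
$$\mathbb E(T_g\mid\mathcal F)\le\lambda\sum_{i\le m}\frac1{(n-i+1)^2}\le\frac{\lambda m}{n(n-m)}.$$
Jensen's inequality gives $\mathbb E(n_gq_g\mid\mathcal F)\le\lambda m$. If $m>n'$, then $n_gq_g=n\le m/(1-\delta)$. Each request costs at least $b_g$, so on $G$,
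$$\mathbb E(\kappa\mid\mathcal F)\le(1+O(\delta))\cdot(\text{cost of the run of }A). \tag{6}$$

**Step 5: merging the sources.** The simulation consists of finitely many episodes. Each watches one source until a stopping time, possibly forever. We now generate all of them from a single Brownian motion with drift $\Delta$.

Under the *unconditioned* prior, adaptive choices do not alter the form of the likelihood. So the posterior of $(\xi,\zeta)$ after any episode is Gaussian, with precision form
$$Q=n_*^{1/2}\xi^2+\sum_gn_g^{1/2}\zeta_g^2+\sum_gT_gz_g^2. \tag{7}$$
Here $T_g$ denotes the time used so far, and $T_g=\infty$ restricts the form to $z_g=0$.

Suppose the next episode uses source $g$. Under the current posterior, write $z_g=e+f\Theta+\eta$, where $\eta\sim\mathcal N(0,r)$ is independent of $\Theta$. The numbers $e,f,r$ are known from the data. Given $\Theta=\Delta$, the increment of the source over the next $u$ units of time is a Gaussian process. Its mean is $(e+f\Delta)u$ and its covariance is $\min(u,u')+ruu'$.

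If $f=0$, we generate this process privately. Otherwise, take a fresh stretch $X$ of our one Brownian motion and use
$$eu+\frac{1+ru}{f}\,X\Big(\frac{f^2u}{1+ru}\Big),$$
which has exactly that mean and covariance.

This defines $B_0$. Under drift $\Delta$, its data have the same law as in Step 3, so we may realize its run on the same probability space. Claim 1 follows.

An episode of length $u$ uses time $f^2/(r+1/u)$ of $X$. This is exactly the amount by which the episode raises the posterior precision of $\Theta$. Summing over episodes gives
$$T\le1/\operatorname{Var}(\Theta\mid\text{data}). \tag{8}$$

**Step 6: no allocation beats the cost curve.** By (7), $\operatorname{Var}(\Theta\mid\text{data})$ is the supremum of $2\Theta-Q$ over numerical vectors $(\xi,\zeta)$. For $\tau>0$, put $\tau_g=\tau\sqrt{b_g}$, and choose $\xi=\tau$ and $\zeta_g=-\tau_gq_g$. Then
$$z_g=n_g\tau_g(1-q_g),\qquad T_gz_g^2=n_g\tau_g^2q_g(1-q_g),\qquad\sum_g n_g^{1/2}\zeta_g^2\le\delta\tau^2\kappa.$$
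With $\kappa'=\lambda\kappa+n_*^{1/2}$, it follows that
$$\operatorname{Var}(\Theta\mid\text{data})+\tau^2\kappa'\ge\sum_gn_g\big(2a_g\tau_g(1-q_g)+\tau_g^2q_g^2\big).$$

For all $a,\sigma>0$ and $q\in[0,1]$,
$$2a\sigma(1-q)+\sigma^2q^2\ge\min_{0<p\le1}\big(a^2(1/p-1)+\sigma^2p\big).$$
Indeed, if $a\le\sigma$, the minimum is $2a\sigma-a^2$ and the difference between the sides is $(a-\sigma q)^2$. If $a>\sigma$, the minimum is $\sigma^2$ and the left side is at least $\sigma^2(1+(1-q)^2)$. Therefore, for every $\tau$,
$$\operatorname{Var}(\Theta\mid\text{data})+\tau^2\kappa'\ge\min_p\big(\tilde V(p)+\tau^2\tilde k(p)\big).$$

If $\kappa'<\tilde K(\infty)$, choose $\tau$ so that the minimizer $p$ has $\tilde k(p)=\kappa'$. Then $\tilde V(p)\le1/T$ by (8), so $\tilde K(T)\le\kappa'$. This last bound is trivial if $\kappa'\ge\tilde K(\infty)$. Together with (5) and (6), it proves claim 2. ∎

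**Lemma 12 (Completion).** Let $B_0$ be a Brownian strategy, let $\Delta_0>0$, and let $d,r\ge0$ be functions. Suppose that for each $|\Delta|\le\Delta_0$ we have $\mathrm{dis}_{B_0}(\Delta)\le d(\Delta)$. Suppose also that for each such $\Delta$ there is an event $G$, possibly on an extended probability space, with
$$\Pr(G^c)\le\varepsilon^9,\qquad\mathbb E_\Delta(K(T)[G])\le r(\Delta).$$
Then some Brownian strategy $B$ satisfies
$$\mathrm{dis}_B\le d+O(\varepsilon),\qquad\mathrm{cost}_B\le(1+O(\varepsilon))\,r+O\big(1+K(\Delta_0^{-2})/\varepsilon\big)$$
for $|\Delta|\le\Delta_0$, and the same bounds with $d=r=0$ for $|\Delta|>\Delta_0$.

*Proof.* The event $G$ need not be observable. We therefore cut off a run when it lasts much longer than most independent copies.

Run a main copy of $B_0$ and auxiliary copies $m=1,2,\dots$ on disjoint stretches of $X$. Let $L,L_1,L_2,\dots$ be their costs if run to completion. These are independent and identically distributed. Round $\nu=1,2,\dots$ proceeds as follows.

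1. Continue the main copy until it stops or its cost reaches $\nu$. If it stops, return its label.
2. Continue each copy $m$ up to cost $\lfloor\varepsilon\nu/(2m^2)\rfloor$, leaving it unstarted if this is 0.
3. Abort if, for some $m\ge\varepsilon^{-3}$, at least $(1-2\varepsilon)m$ of the first $m$ auxiliary copies have stopped.

If a copy uses infinite time, then $\Delta$ is known and all further increments can be generated privately. Call this strategy $B_1$. By subadditivity of $K$, its cost is at most $1+\varepsilon$ times the number of rounds.

An abort requires that, for some $m\ge\varepsilon^{-3}$, at least $(1-2\varepsilon)m$ of $L_1,\dots,L_m$ are strictly below $L$. With probability at least $1-3\varepsilon$, we have $\Pr(L_1<L\mid L)\le1-3\varepsilon$. Hoeffding's inequality then bounds the abort probability by
$$3\varepsilon+\sum_{m\ge\varepsilon^{-3}}e^{-2\varepsilon^2m}=O(\varepsilon).$$

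For the cost, fix $|\Delta|\le\Delta_0$ and put $\ell=2(r+1)/\varepsilon$, so that $\Pr(L>\ell)\le\varepsilon$. Let $m^*$ be the least $m\ge\varepsilon^{-3}$ such that at least $(1-2\varepsilon)m$ of $L_1,\dots,L_m$ are at most $\ell$. Hoeffding's inequality gives $\mathbb E(m^*)^2=O(\varepsilon^{-6})$.

The number of rounds is at most $L+1$. It is also at most $\lceil2(m^*)^2(\ell+1)/\varepsilon\rceil$, which is independent of the main copy and its event $G$. Using the first bound on $G$ and the second on $G^c$, its mean is at most
$$r+1+\varepsilon^9\cdot O(\varepsilon^{-8}(r+1))=(1+O(\varepsilon))(r+1).$$

It remains to handle large drifts. Let $B$ wait until $t_0=4/(\varepsilon\Delta_0^2)$ and then run $B_1$ on the later increments. If $|X(t)|\ge\Delta_0t/2$ at any time $t\ge t_0$, it stops at once and returns the sign of $X(t)$.

By time inversion and Kolmogorov's inequality, $\sup_{t\ge t_0}|W(t)|/t<\Delta_0/2$ with probability at least $1-\varepsilon$. On that event, any such stop is correct, and one occurs at $t_0$ if $|\Delta|>\Delta_0$.

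The wait adds at most $K(t_0)\le4K(\Delta_0^{-2})/\varepsilon$ to the cost. For $|\Delta|>\Delta_0$,
$$\mathbb ET\le t_0+\int_0^\infty\Pr(|W(t)|>\Delta_0t/2)\,dt=t_0+4/\Delta_0^2.$$
The bound $K(T)\le(1+\Delta_0^2T)K(\Delta_0^{-2})$ finishes the proof. ∎

**Proof of Theorem 2.** Take $\delta=\varepsilon^9$. If $\sum_ic_i\le C$, use $T=\infty$. Otherwise, Lemma 11 supplies the hypotheses of Lemma 12 with $d=\mathrm{dis}_A+\delta$ and $r=(1+O(\delta))\,\mathrm{cost}_A+C$. ∎

### Proof of Corollary 5

For minimean, integrate (1).

For the other two problems, let $\eta=\varepsilon\alpha/45$. Convert a feasible strategy to a Brownian one, using Theorem 2 with parameter $\eta$ if needed. With probability $\varepsilon/4$, replace its output by the majority of three independent runs. By subadditivity, the cost grows by a factor of at most $1+\varepsilon/2$.

An error probability $p$ becomes $g(p)=p-\frac\varepsilon4p(1-p)(1-2p)$. This function is increasing with slope at most $\frac32$, and $g(\alpha)\le\alpha-\varepsilon\alpha/18$. After applying Theorem 3 with parameter $\eta$ if needed, the disagreement is at most $g(\alpha+\eta)+\eta\le\alpha$. The total cost factor is $(1+\eta)^2(1+\varepsilon/2)\le1+\varepsilon$. ∎

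### Proofs of Theorem 6 and Corollary 7

Put $t_1=\Lambda/(\varepsilon N)$ and $\rho=\varepsilon^9/(4\sqrt{t_1})$, so that $2\rho\le\varepsilon\sqrt N$. If $V(q)\le1/t_1$, then $\sum_i(1-q_i)\le\varepsilon N/\Lambda$. Hence $K(t_1)\ge(1-\varepsilon)K(\infty)$.

Let $A'$ round each fractional vote independently to $\hat x_i\in\{\pm1\}$ with mean $x_i$, and run $A$ on $\hat x$. Let $\delta$ be a small constant times $\varepsilon^{28}/\Lambda^3$, and take $C$ from Lemma 11. If $N\le\Lambda C/\delta$, the choice $T=\infty$ suffices. Otherwise, apply Lemma 11 to $A'$. Then $|I_0|\le\Lambda C\le\delta N$. Also, $K(\Delta_0^{-2})\le C<K(t_1)$, so $\Delta_0\ge2\rho$.

Fix $|\Delta|\le\Delta_0/2$, and let $\Delta'$ be $\Delta$ plus $\rho$ times its label. Consider the coupling at $\Delta'$. For any $x$ satisfying claim 3 of Lemma 11, rounding gives $M(\hat x)$ variance $O(\delta\Lambda^2N)$. By Chebyshev's inequality, the event
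$$G\cap\{|M(\hat x)-\Delta'|<\rho\}$$
has probability at least $1-\varepsilon^9/2$. On this event, $\hat x$ is one of the inputs defining the coarse profiles at $\Delta$.

Modify $B_0$ so that, if it has not stopped by $t_1$, it observes forever and returns the correct label. This multiplies its cost by at most $1/(1-\varepsilon)$. The laws of $X$ on $[0,t_1]$ under $\Delta$ and $\Delta'$ are within total variation $\rho\sqrt{t_1}=\varepsilon^9/4$, and the two drifts have the same label. So the two runs can be coupled to have the same cost and output, except with that probability.

Lemma 12 now applies with $\Delta_0/2$ in place of $\Delta_0$. Here $d$ is the coarse disagreement profile plus $\varepsilon^9$, and $r$ is $1+O(\varepsilon)$ times the coarse cost profile plus $2C$. This gives the Brownian strategy, and Theorem 3 gives the priority strategy.

For Corollary 7, apply Theorem 6 with $\Lambda=1$ to obtain a Brownian strategy. By part 4 of Lemma 1, its cost does not increase under the cost curve of the new weights. Then apply Theorem 3. ∎

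### Proof of Corollary 8

We may assume $\gamma<1$. All $o(1)$ terms refer to $\alpha\to0$ with $\gamma$ fixed, and are uniform in the ensemble and in $\Delta$.

For the lower bound, Theorem 2 with $\varepsilon=\alpha$ gives a Brownian strategy with disagreement at most $2\alpha$. The event that it stops by time $(1-\gamma)t^*$ and returns $+1$ has probability at most $2\alpha$ under drift 0. By the Neyman–Pearson lemma, its probability under drift $\Delta$ is at most
$$\Phi\Big(\Phi^{-1}(2\alpha)+\sqrt{2(1-\gamma)\log(1/\alpha)}\Big)=o(1),$$
where $\Phi$ is the standard normal distribution function. So $T>(1-\gamma)t^*$ with probability $1-o(1)$. By Lemma 1, $\mathbb E_\Delta K(T)\ge(1-\gamma-o(1))K(t^*)$.

For the upper bound, inspect $X$ at the times $s_j=j(1+\gamma)t^*$, for $j\ge1$. Return $+1$ as soon as $X(s_j)\ge\Delta s_j/\sqrt{1+\gamma/2}$. If this never happens, return the correct label at $T=\infty$.

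Under a nonpositive drift, the error is at most $\sum_j\alpha^{j(1+\gamma)/(1+\gamma/2)}=o(\alpha)$. Under a positive drift there is no error. Under drift $\Delta$, inspection $j$ fails to stop with probability at most $\alpha^{cj}$, where $c>0$ depends only on $\gamma$. Hence
$$\mathbb E_\Delta K(T)\le K(t^*)\,\mathbb E_\Delta T/t^*=(1+\gamma+o(1))K(t^*).$$
Apply Theorem 3 with $\varepsilon=\alpha/2$, and rescale $\gamma$. ∎

## References

Adusumilli, K. (2022). How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Deshpande, A., Hellerstein, L. and Kletenik, D. (2014). Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*. arXiv:1303.0726.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54(6).

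Ghuge, R., Gupta, A. and Nagarajan, V. (2022). Non-adaptive stochastic score classification and explainable halfspace evaluation. *IPCO*.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

Kalman, J. and Moscovich, A. (2026). Optimal sequential testing for binary ensemble classifiers. arXiv:2606.15237.

Lai, T. L. (1979). Sequential tests for hypergeometric distributions and finite populations. *Annals of Statistics* 7, 46–59.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Liang, A., Mu, X. and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica* 90, 47–80.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97, 558–625.

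Ohlsson, E. (1998). Sequential Poisson sampling. *Journal of Official Statistics* 14, 149–162.

Shekhar, S., Xu, Z., Lipton, Z. C., Liang, P. J. and Ramdas, A. (2023). Risk-limiting financial audits via weighted sampling without replacement. arXiv:2305.06884.

Szegedy, M. (2006). The DLT priority sampling is essentially optimal. *STOC*.

Wang, S., Gupta, M. and You, S. (2021). Quit when you can: efficient evaluation of ensembles by optimized ordering. *ACM Journal on Emerging Technologies in Computing Systems* 17(4).
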